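# A short proof of strong convergence of an adaptive subgradient extragradient method for pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thong, Yang, Cho and Rassias proved that a Mann type subgradient extragradient method with adaptive stepsizes converges strongly to the minimum-norm solution of a solvable variational inequality in a real Hilbert space. Their mapping is Lipschitz continuous and pseudomonotone on the whole space, and its norm is sequentially weakly lower semicontinuous on the feasible set. This note gives a short, self-contained proof of their theorem, with the same assumptions on the problem and a weaker assumption on the parameters. The proof rests on one recursion, whose error term controls both the norm of the iterate and the residual. It needs no preliminary bound on the iterates and no lemma on non-monotone real sequences.

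**Keywords** Subgradient extragradient method · Mann type method · Pseudomonotone mapping · Minimum-norm solution · Strong convergence

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be a mapping. This note concerns the *variational inequality problem* **(VI)** (see [7]):

$$\text{Find } x^*\in C \text{ such that } \langle Ax^*,u-x^*\rangle\ge 0 \text{ for every } u\in C.$$

We write $VI(C,A)$ for its set of solutions.

For a monotone and $L$-Lipschitz continuous mapping, the *extragradient method* of Korpelevich [8] solves **(VI)** using two projections onto $C$ per step. Censor, Gibali and Reich [3] showed that a half-space can replace $C$ in the second projection. This gives the *subgradient extragradient method*

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_{T_n}(x_n-\lambda Ay_n),$$

where $T_n=\{x\in H:\langle x_n-\lambda Ax_n-y_n,x-y_n\rangle\le0\}$ and $0<\lambda<1/L$. Its iterates converge weakly. Kraikaew and Saejung [9] obtained strong convergence by adding a Halpern step, and Yang, Liu and Liu [14] gave a stepsize rule in which $L$ does not appear.

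Thong, Yang, Cho and Rassias [12] combined that rule with a Mann type step. For pseudomonotone problems satisfying Conditions 1–3 below, and for suitable parameters, they proved strong convergence to the solution of least norm [12, Theorem 3.1]. Their proof follows the usual plan for such results. It bounds the iterates, derives two different recursions for the distance to the solution, and joins them by a subsequence lemma of Saejung and Yotkaew [11]. This leads to the following question:

*Can the theorem be obtained directly from a single recursion?*

We show that it can. If $x^*$ is a solution of least norm and $\gamma_n$ is the weight that the method gives to the origin, then for large $n$

$$\|x_{n+1}-x^*\|^2\le(1-\gamma_n)\|x_n-x^*\|^2+\gamma_n\big(\|x^*\|^2-b_n\big).$$

Here $b_n$ is $\|x_{n+1}\|^2$ plus a squared residual whose coefficient tends to infinity. If $\liminf b_n$ were smaller than $\|x^*\|^2$, some subsequence would have vanishing residual and stay in a ball about the origin of radius less than $\|x^*\|$. It would then produce a solution of smaller norm than $x^*$. Hence $\liminf b_n\ge\|x^*\|^2$, and convergence follows.

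The individual devices have earlier sources. Comparing the norm of the trajectory with $\|x^*\|$ is a standard idea in Tikhonov regularization; see Cominetti, Peypouquet and Sorin [4]. The closest discrete argument known to us is that of Khatibzadeh and Mohebbi [6, Theorem 2.3]. They use a recursion of this form without the residual, together with a boundedness step and the lemma from [11]. Moving a residual divided by $\gamma_n$ into the error term is also a known device; we recall it from work on split fixed point problems, such as [15]. Our treatment of weak limits shortens the perturbation argument of Vuong [13] (see also [2]) and ends with Minty's classical argument [5,10]. What this note contributes is a combination of these ideas in which the other steps become unnecessary.

Section 2 lists the Hilbert space facts that we use. Section 3 contains the algorithm and the complete proof. Section 4 compares the proof with earlier ones, and Section 5 concludes.

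## 2 Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. Recall that bounded sequences in $H$ have weakly convergent subsequences, that closed convex sets are weakly closed, and that the norm is weakly lower semicontinuous. Also, $u_k\to u$ and $v_k\rightharpoonup v$ imply $\langle u_k,v_k\rangle\to\langle u,v\rangle$.

For all $x,y,z\in H$,

$$2\langle x-z,y-z\rangle=\|x-z\|^2+\|y-z\|^2-\|x-y\|^2. \tag{1}$$

If $v=\sum_i t_iv_i$ is a finite convex combination and $p\in H$, then

$$\|v-p\|^2+\sum_i t_i\|v_i-v\|^2=\sum_i t_i\|v_i-p\|^2. \tag{2}$$

To check (2), expand $\|(v_i-v)+(v-p)\|^2$ and use $\sum_i t_i(v_i-v)=0$.

**Definition 2.1** A mapping $A:H\to H$ is

(1) *$L$-Lipschitz continuous*, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$;

(2) *pseudomonotone* if, for all $x,y\in H$,

$$\langle Ax,y-x\rangle\ge0\implies\langle Ay,y-x\rangle\ge0.$$

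For a nonempty closed convex set $K\subset H$, the point of $K$ nearest to $x$ is denoted by $P_Kx$.

**Lemma 2.1** ([1, Chapter 3]) *For all $x\in H$ and $u\in K$, we have $\langle x-P_Kx,u-P_Kx\rangle\le0$.*

## 3 Main results

We work under the following conditions.

**Condition 1** *The set $C\subset H$ is nonempty, closed and convex.*

**Condition 2** *The mapping $A:H\to H$ is $L$-Lipschitz continuous and pseudomonotone on $H$, and*

$$\{v_k\}\subset C,\quad v_k\rightharpoonup z\quad\implies\quad\|Az\|\le\liminf_{k\to\infty}\|Av_k\|. \tag{3}$$

**Condition 3** *$VI(C,A)\ne\emptyset$.*

**Condition 4** *The sequences $\{\gamma_n\},\{\beta_n\}\subset(0,1)$ satisfy*

$$\gamma_n+\beta_n\le1,\qquad\sum_n\gamma_n=\infty,\qquad\lim_{n\to\infty}\frac{\gamma_n}{\beta_n}=0.$$

In particular, $\gamma_n\to0$. The method of [12] is as follows.

**Algorithm 3.1**

**Initialization:** Choose $x_0\in H$, $\lambda_0>0$ and $\mu\in(0,1)$.

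**Iterative steps:** For $n=0,1,2,\dots$, carry out the following.

**Step 1.** Set $y_n=P_C(x_n-\lambda_nAx_n)$.

**Step 2.** Set $w_n=P_{T_n}(x_n-\lambda_nAy_n)$, where

$$T_n=\{x\in H:\langle x_n-\lambda_nAx_n-y_n,x-y_n\rangle\le0\}.$$

**Step 3.** Set $x_{n+1}=(1-\gamma_n-\beta_n)x_n+\beta_nw_n$ and

$$\lambda_{n+1}=\begin{cases}\min\{\lambda_n,\ \mu d_n^2/s_n\}&\text{if } s_n>0,\\ \lambda_n&\text{otherwise,}\end{cases} \tag{4}$$

where

$$d_n=\big(\|x_n-y_n\|^2+\|w_n-y_n\|^2\big)^{1/2},\qquad s_n=2\langle Ax_n-Ay_n,w_n-y_n\rangle.$$

**Remark 3.1** (1) Conditions 1–3 are those of [12]. The parameters there satisfy $\gamma_n\to0$, $\sum_n\gamma_n=\infty$ and $a<\beta_n<1-\gamma_n$ for some $a>0$. These requirements imply Condition 4, which also admits, for example, $\gamma_n=1/(n+4)$ and $\beta_n=\sqrt{\gamma_n}$.

(2) In [12] the iteration stops if $x_n=y_n$ or $Ay_n=0$, because $y_n$ then solves **(VI)**. The convergence theorem there concerns runs that do not stop. Our proof does not use this test, so we omit it and cover those runs in particular.

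The first lemma is the usual extragradient estimate. We state it for every $u\in C$, and not only for solutions, so that it can be used twice.

**Lemma 3.1** *Assume Conditions 1 and 2, and put $c=(1-\mu)/2$. Then $\inf_n\lambda_n>0$, and there is $n_0$ such that*

$$\|w_n-u\|^2-\|x_n-u\|^2+c\,d_n^2\le2\lambda_n\langle Ay_n,u-y_n\rangle,\qquad\forall u\in C,\ \forall n\ge n_0. \tag{5}$$

*Proof* Since $s_n\le2L\|x_n-y_n\|\|w_n-y_n\|\le Ld_n^2$, rule (4) gives $\min\{\lambda_n,\mu/L\}\le\lambda_{n+1}\le\lambda_n$. Thus $\{\lambda_n\}$ is non-increasing with a positive limit, and $\lambda_n/\lambda_{n+1}\to1$. Rule (4) also gives $\lambda_{n+1}s_n\le\mu d_n^2$. As $\mu<1-c$, there is $n_0$ such that

$$\lambda_ns_n\le(1-c)d_n^2,\qquad\forall n\ge n_0. \tag{6}$$

Let $u\in C$. By Lemma 2.1, $C\subset T_n$. Lemma 2.1 applied to $T_n$, and the inclusion $w_n\in T_n$, give respectively

$$\langle x_n-w_n,u-w_n\rangle\le\lambda_n\langle Ay_n,u-w_n\rangle,\qquad
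\langle x_n-y_n,w_n-y_n\rangle\le\lambda_n\langle Ax_n,w_n-y_n\rangle.$$

Add these inequalities, multiply by $2$, and apply (1) to both terms on the left. The result is

$$\|w_n-u\|^2-\|x_n-u\|^2+d_n^2\le2\lambda_n\langle Ay_n,u-y_n\rangle+\lambda_ns_n.$$

Now (5) follows from (6). □

The second lemma says that weak limits of approximate solutions are solutions.

**Lemma 3.2** *Assume Conditions 1 and 2. If $\{v_k\}\subset C$, $v_k\rightharpoonup z$ and*

$$\liminf_{k\to\infty}\langle Av_k,u-v_k\rangle\ge0,\qquad\forall u\in C,$$

*then $z\in VI(C,A)$.*

*Proof* We have $z\in C$, so there is nothing to prove if $Az=0$. Otherwise, by (3), we may discard finitely many terms and assume $\inf_k\|Av_k\|>0$. Fix $u\in C$ and put

$$\varepsilon_k=\max\{0,\langle Av_k,v_k-u\rangle\},\qquad u_k=u+\varepsilon_k\frac{Av_k}{\|Av_k\|^2}.$$

Then $\varepsilon_k\to0$, so $u_k\to u$. By construction $\langle Av_k,u_k-v_k\rangle\ge0$, and pseudomonotonicity gives $\langle Au_k,u_k-v_k\rangle\ge0$. Since $Au_k\to Au$ and $u_k-v_k\rightharpoonup u-z$, we obtain

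$$\langle Au,u-z\rangle\ge0,\qquad\forall u\in C.$$

Replace $u$ by $z+t(u-z)$ with $0<t\le1$, divide by $t$, and let $t\to0$. This yields $\langle Az,u-z\rangle\ge0$ for every $u\in C$. □

**Theorem 3.1** *Under Conditions 1–4, the set $VI(C,A)$ has a unique element $x^*$ of least norm, and the iterates $x_n$ of Algorithm 3.1 converge strongly to $x^*$.*

*Proof* A sequence that minimizes the norm over $VI(C,A)$ has a weakly convergent subsequence. By Lemma 3.2 its limit is a solution, and by weak lower semicontinuity this solution has least norm. Let $x^*$ be any solution of least norm. It suffices to prove $x_n\to x^*$, since this also gives uniqueness. With $c$ and $n_0$ from Lemma 3.1, put

$$a_n=\|x_n-x^*\|^2,\qquad b_n=\|x_{n+1}\|^2+c\,\frac{\beta_n}{\gamma_n}\,d_n^2.$$

**Claim 1.** *For all $n\ge n_0$,*

$$a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\big(\|x^*\|^2-b_n\big). \tag{7}$$

The point $x_{n+1}$ is a convex combination of $x_n$, $w_n$ and $0$, with weights $1-\gamma_n-\beta_n$, $\beta_n$ and $\gamma_n$. Apply (2) with $p=x^*$, and in the sum on the left keep only the term belonging to the point $0$:

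$$a_{n+1}+\gamma_n\|x_{n+1}\|^2\le(1-\gamma_n-\beta_n)a_n+\beta_n\|w_n-x^*\|^2+\gamma_n\|x^*\|^2.$$

Since $\langle Ax^*,y_n-x^*\rangle\ge0$, pseudomonotonicity gives $\langle Ay_n,x^*-y_n\rangle\le0$. Hence $\|w_n-x^*\|^2\le a_n-c\,d_n^2$ by (5). Substituting this bound proves (7).

**Claim 2.** *$\liminf_{n\to\infty}b_n\ge\|x^*\|^2$.*

Otherwise there is $r$ with $0\le r<\|x^*\|$ such that $b_n\le r^2$ along a subsequence. For the rest of this claim, $n$ runs through that subsequence. The definition of $b_n$ gives

$$\|x_{n+1}\|\le r,\qquad d_n^2\le\frac{r^2}{c}\cdot\frac{\gamma_n}{\beta_n}\to0.$$

Moreover,

$$(1-\gamma_n)\|y_n\|=\|x_{n+1}-(1-\gamma_n-\beta_n)(x_n-y_n)-\beta_n(w_n-y_n)\|\le r+d_n.$$

Passing to a further subsequence, we may therefore assume that $y_n\rightharpoonup z$ with $\|z\|\le r$. Since $d_n\to0$, the points $x_n$ and $w_n$ stay bounded and $w_n-x_n\to0$. For every $u\in C$, Lemma 3.1 now gives

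$$\langle Ay_n,u-y_n\rangle\ge\frac{\|w_n-u\|^2-\|x_n-u\|^2}{2\lambda_n}\longrightarrow0.$$

By Lemma 3.2, $z\in VI(C,A)$. This is impossible because $\|z\|\le r<\|x^*\|$.

**Claim 3.** *$a_n\to0$.*

Let $\varepsilon>0$. By Claims 1 and 2, there is $N$ such that $a_{n+1}-\varepsilon\le(1-\gamma_n)(a_n-\varepsilon)$ for all $n\ge N$. Therefore

$$a_{n+1}\le\varepsilon+a_N\prod_{k=N}^n(1-\gamma_k),\qquad\forall n\ge N.$$

The product tends to zero because $\sum_k\gamma_k=\infty$. Hence $\limsup_{n\to\infty}a_n\le\varepsilon$ for every $\varepsilon>0$, and the theorem follows. □

**Remark 3.2** By Remark 3.1, Theorem 3.1 contains [12, Theorem 3.1]. The only results used without proof are the textbook facts of Section 2.

## 4 Comparison with earlier proofs

The iteration is that of [12], where numerical experiments can be found, so we compare only the proofs.

Apart from the proof in [12], the shortest route known to us is to read Step 3 as a Halpern step with anchor $0$ and use a general theorem such as [6, Theorem 2.3]. Checking its hypotheses still takes the extragradient estimate and a weak limit argument as in [2,13]. Table 1 includes the proof of the general theorem in that route.

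**Table 1** Steps used in the three arguments

| Step | [12] | [6] with [2,13] | This note |
|---|---|---|---|
| Stepsize bound and extragradient estimate | yes | yes | yes |
| Perturbation and Minty arguments for weak limits | yes | yes | yes |
| Prior proof that $\{x_n\}$ is bounded | yes | yes | no |
| Subsequence lemma of Saejung and Yotkaew | yes | yes | no |
| Second estimate of $\Vert x_{n+1}-x^*\Vert^2$ to make the residual vanish | yes | yes | no |
| Separate projection estimate showing that the $y_n$ are approximate solutions | yes | yes | no |
| Selection of indices adapted to prescribed tolerances $\varepsilon_k$ | yes | yes | no |
| Variational characterization of the projection onto $VI(C,A)$ | yes | no | no |

There are three reasons for the savings. First, both terms of $b_n$ are nonnegative. The single bound $b_n\le r^2$ therefore supplies boundedness, a vanishing residual and the contradiction with minimality. Second, inequality (5) gives the descent estimate when $u=x^*$, and it identifies the $y_n$ as approximate solutions when $u$ is arbitrary. Third, $\varepsilon_k$ in Lemma 3.2 is the actual violation of the inequality, so no indices need to be selected.

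## 5 Conclusions

Under Conditions 1–4, strong convergence of the method of Thong, Yang, Cho and Rassias to the minimum-norm solution follows from two short lemmas and the recursion (7). The argument recovers their theorem in full. It also shows that their positive lower bound on $\beta_n$ can be replaced by $\gamma_n/\beta_n\to0$.

## References

1. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
2. Boţ, R.I., Csetnek, E.R., Vuong, P.T.: The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. Eur. J. Oper. Res. **287**, 49–60 (2020)
3. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
4. Cominetti, R., Peypouquet, J., Sorin, S.: Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. J. Differ. Equ. **245**, 3753–3763 (2008)
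5. Cottle, R.W., Yao, J.C.: Pseudo-monotone complementarity problems in Hilbert space. J. Optim. Theory Appl. **75**, 281–295 (1992)
6. Khatibzadeh, H., Mohebbi, V.: On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications. arXiv:1611.02979 (2016)
7. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)
8. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
9. Kraikaew, R., Saejung, S.: Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces. J. Optim. Theory Appl. **163**, 399–412 (2014)
10. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
11. Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
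12. Thong, D.V., Yang, J., Cho, Y.J., Rassias, Th.M.: Explicit extragradient-like method with adaptive stepsizes for pseudomonotone variational inequalities. Optim. Lett. **15**, 2181–2199 (2021)
13. Vuong, P.T.: On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. J. Optim. Theory Appl. **176**, 399–409 (2018)
14. Yang, J., Liu, H., Liu, Z.: Modified subgradient extragradient algorithms for solving monotone variational inequalities. Optimization **67**, 2247–2258 (2018)
15. Yao, Y., Liou, Y.C., Postolache, M.: Self-adaptive algorithms for the split problem of the demicontractive operators. Optimization **67**, 1309–1319 (2018)
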